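# An Exact Measurement Threshold for Very Sparse Support Recovery at High SNR, Attained by Annealed Covariance-Assisted Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many measurements does a prior mean and covariance save in sparse recovery? We answer this to first order for Gaussian coefficients on a uniformly random support of size $\ln^2N\le K\le N^{o(1)}$, with Gaussian noise of standard deviation $N^{-\beta}$. The coefficients have second moments $N^{o(1)}$. Their covariance has a limiting spectral profile, and is either well conditioned on the support or orthogonally invariant and independent of the sensing matrix. We give a formula for a threshold $m^*$ on the number of measurements per nonzero entry. Below it, every decoder fails on every matrix with columns of norm at most one. Above it, Covariance-Assisted Matching Pursuit (CAMP), run with a decreasing noise parameter on a column-scaled Gaussian matrix, finds the support in $K$ iterations. For identity covariance, $m^*=1/(1-e^{-\beta})$, which no decoder attains with i.i.d. Gaussian matrices. For unit means and covariance $N^{-2\gamma}I$, the threshold falls below one for some $\beta$ if and only if $\gamma>1/e$.

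**Index Terms**—Sparse recovery, Covariance-Assisted Matching Pursuit (CAMP), sensing matrix design, strong converse.

## I. INTRODUCTION

In support recovery one observes

$$y=Ax^*+e, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $e$ is noise, and $x^*$ vanishes outside an unknown set $\Omega$ of size $K$. The task is to find $\Omega$.

Orthogonal matching pursuit (OMP) [1] does this without using the statistics of the coefficients. Adler's CAMP [2] replaces its least-squares step by a Gauss–Markov estimate built from a prior mean $\mu$ and covariance $\Lambda$. Wang, Li, Rencker, Wang and Gu [3] analyzed CAMP under the restricted isometry property (RIP). Their condition does not involve $\Lambda$, and it forces $M\ge K$. It therefore leaves open how much the prior is worth, and whether a greedy method can extract all of that value.

We answer both questions in the regime

$$\ln^2N\le K\le N^{o(1)},\qquad e\sim\mathcal N(0,\sigma^2I),\quad\sigma=N^{-\beta},\qquad M/K\to m, \tag{2}$$

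with fixed $\beta,m>0$. At this sparsity, the capacity of the Gaussian channel already requires polynomially small noise whenever $M=O(K)$. The support is uniformly random, and the prior is Gaussian and satisfies (A1)–(A3) below. These assumptions allow well-conditioned covariances, and covariances with any spectral profile whose eigenvectors are uniformly random and unknown to the designer of $A$.

Theorem 1 shows that CAMP, with its noise parameter lowered during the run, succeeds on a suitable random matrix when $m$ exceeds the number $m^*$ in (7). Theorem 2 shows that for $m<m^*$ every matrix with $\|a_j\|\le1$ fails, whatever the decoder. Theorem 3 evaluates $m^*$ for low-rank and isotropic priors.

## II. PRELIMINARY

### A. Notations

The columns of $A$ are $a_j$. A set subscript selects columns of a dictionary, entries of a vector, or a principal submatrix of $\Lambda$. We write $|\cdot|$ for cardinality or Lebesgue measure, and

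$$L=\ln N,\qquad u_+=\max(u,0),\qquad \operatorname{ld}X=\tfrac12\log_N\det X.$$

If the $k$th largest singular value of $X$ is $u$, we put $\theta_k(X)=(\log_Nu)_+$. Missing singular values count as zero. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one.

### B. Earlier Analysis of Support Recovery

The sharp RIP condition for $K$-step recovery by OMP is $\delta_{K+1}<1/\sqrt{K+1}$ [4]. The limits of optimal decoding have been studied mainly for i.i.d. matrices, with sharp constants in several regimes [5]–[7]. Lower bounds for arbitrary matrices appear in [8], [9]. For i.i.d. signal entries and linear sparsity, the noiseless limit is the information dimension [10], which spatial coupling attains [11]. To our knowledge, the optimum over all matrices in regime (2) was not known even for $\Lambda=I$. The case of known coefficients, where $m^*=1/\beta$, is the familiar capacity formula.

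Our construction borrows unequal column powers from sequential OMP [12] and sparse superposition codes [13]. It is guided by the optimality of linear estimation with successive cancellation on the multiple-access channel [14].

The main new step is Lemma 5, which lets us treat an arbitrary matrix as a column-scaled one in the converse. Its change of metric is related to Forster's transform [15]. The observation that ill-conditioned random column subsets force shared low-dimensional structure appears in [16].

We recall two tools. The first follows from Horn's inequalities for the singular values of a product.

**Lemma 1.** [17, Sec. 3.3] Let $X$ have $K$ columns and singular values $u_1\ge\dots\ge u_K$. Let $Y\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_K$. Then $\det(I+XYX^T)\le\prod_k(1+u_k^2\lambda_k)$.

The second is the $\varepsilon$-net theorem for halfspaces, applied to the points $b_jb_j^T$.

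**Lemma 2.** [18] Given $b_1,\dots,b_N\in\mathbb R^M$ and $0<\delta<1/2$, there is a set $P$ of $O(M^2\delta^{-1}\ln(M/\delta))$ indices with the following property. For every symmetric $Q$, if $b_j^TQb_j\le1$ for all $j\in P$, then this inequality fails for at most $\delta N$ indices.

### C. Covariance-Assisted Matching Pursuit (CAMP)

The support $\Omega$ is a uniformly random $K$-subset, and

$$x^*_\Omega=\mu_\Omega+\Lambda_\Omega^{1/2}w,\qquad w\sim\mathcal N(0,I_K).$$

The mean $\mu$ is deterministic, and $A,\Lambda,\Omega,w,e$ are independent. The decoder knows $A,\mu,\Lambda,\sigma,K$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Lambda_\Omega$. We assume the following.

**(A1)** Whp, $\log_N(\mu_j^2+\Lambda_{jj})=o(1)$ uniformly over $j\in\Omega$.

**(A2)** There is a nondecreasing *spectral profile* $\gamma:[0,1]\to[0,\beta]$ such that, with $\gamma_k=\gamma(k/K)$, whp

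$$\sum_{k=1}^K\Big|\min\{\beta,-\tfrac12\log_N\lambda_k\}-\gamma_k\Big|=o(K).$$

**(A3)** Either (a) $\Lambda$ is deterministic and whp $\lambda_1\le N^{o(1)}\lambda_K$, or (b) $\Lambda$ is random and has the same law as $O\Lambda O^T$ for every orthogonal $O$.

In case (a), $A$ may be tailored to the whole prior. In case (b), it may depend on $\mu$ and on the law of $\Lambda$.

For a selected set $S$ and a noise parameter $\rho$, the Gauss–Markov estimate is

$$\mu_S+\Lambda_SA_S^T(\rho^2I+A_S\Lambda_SA_S^T)^{-1}(y-A_S\mu_S).$$

This is the update of [2], in a form that allows singular $\Lambda_S$. Its residual is

$$r(S,\rho)=F(y-A_S\mu_S),\qquad F=(I+\rho^{-2}A_S\Lambda_SA_S^T)^{-1}. \tag{3}$$

The original algorithm fixes $\rho=\sigma$. We let $\rho$ follow the size of the residual, because the atoms not yet selected also act as noise.

**Algorithm 1: Annealed CAMP**

1. Set $S=\emptyset$, and let $\rho$ be the smallest number $2^n\sigma\ge1$ with $n$ an integer.
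2. While $\rho>\max\{\sigma,\|r(S,\rho)\|/M\}$, halve $\rho$.
3. Add to $S$ an index $j\notin S$ maximizing $|\langle a_j,r(S,\rho)\rangle|/\|a_j\|$.
4. If $|S|<K$, return to step 2. Otherwise output $S$.

There are $O(L)$ halvings in the whole run.

## III. ANALYSIS OF CAMP

In this section and in all proofs we divide $y,A,e,\rho$ by $\sigma$. The noise then has unit variance, the column constraint is $\|a_j\|\le N^\beta$, and $\rho$ is a power of two in $[1,2N^\beta]$.

For $S\subset\Omega$ let $U=\Omega\setminus S$. Let $B_S$ be $A_S$ times the rows of $\Lambda_\Omega^{1/2}$ indexed by $S$. Then

$$F=(I+\rho^{-2}B_SB_S^T)^{-1},\qquad r(S,\rho)=F(A_Ux_U^*+B_Sw+e).$$

Since $\|FB_S\|\le\rho/2$,

$$\|r(S,\rho)-FA_Ux_U^*\|\le\rho\|w\|/2+\|e\|. \tag{4}$$

Thus CAMP gives up the directions in which the prior uncertainty exceeds $\rho$, and keeps the others for detection.

The threshold accounts for this loss. Call $\log_N\|a_j\|$ the *height* of an atom. Let $\mathcal H$ be the set of nonincreasing functions $h:[0,1]\to[0,\beta]$, which describe the sorted heights of the active atoms. Define

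$$d_h(s)=|\{t:h(t)-\gamma(t)>s\}|, \tag{5}$$

$$C_h(s)=|\{h\le s\}|+\int_0^sd_h=|\{h\le s\}|+\int_0^1\min\{s,(h(t)-\gamma(t))_+\}\,dt, \tag{6}$$

$$\boxed{\,m^*=\inf_{h\in\mathcal H}\ \sup_{s>0}\ \frac{C_h(s)}s\,}. \tag{7}$$

Informally, in units of $KL$ nats, the measurements hold $ms$ units below height $s$. The two terms of $C_h(s)$ are the amounts taken by the locations of the weak atoms and by the uncertainty of the coefficients. The following lemmas prepare the rigorous argument.

**Lemma 3.** Whp, simultaneously for all $X$ with $K$ columns and $\|X\|\le\sqrt K N^\beta$,

$$\operatorname{ld}(I+X\Lambda_\Omega X^T)\le\sum_k(\theta_k(X)-\gamma_k)_++o(K). \tag{8}$$

For any one such $X$ with $(X,\Omega)$ independent of $\Lambda$, equality holds whp.

*Proof:* By (A2), uniformly in $X$,

$$\sum_k\tfrac12\log_N(1+u_k^2\lambda_k)=\sum_k(\theta_k(X)-\gamma_k)_++o(K).$$

Truncation at $\beta$ is harmless here because $u_k\le N^{\beta+o(1)}$. Lemma 1 gives (8). In case (a), equality follows from $\Lambda_\Omega\succeq\lambda_KI$.

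In case (b), condition on $X$, $\Omega$ and the $\lambda_k$. The determinant has the law of $\det(I+YY^T)$, where $Y=\operatorname{diag}(u_k)\,O\operatorname{diag}(\sqrt{\lambda_k})$ and $O$ is Haar orthogonal. Let $n$ count the indices with $u_k^2\lambda_k\ge1$, and let $O_n$ be the leading $n\times n$ block of $O$. By Cauchy–Binet,

$$\det(I+YY^T)\ge(\det O_n)^2\prod_{k\le n}u_k^2\lambda_k\ge2^{-K}(\det O_n)^2\prod_{k\le K}(1+u_k^2\lambda_k).$$

Now $(\det O_n)^2\le1$ has the law of $(\det Z_n)^2/\det(Z^TZ)$, where $Z$ is a standard Gaussian $K\times n$ matrix with top block $Z_n$. We have

$$\mathbb E\ln(\det Z_n)^2=\sum_{i\le n}\mathbb E\ln\chi_i^2\ge-2n,\qquad \mathbb E\ln\det(Z^TZ)\le n\ln K.$$

Markov's inequality gives $-\ln(\det O_n)^2=o(KL)$ whp. ∎

**Lemma 4.**

(i) Suppose $m>m^*$. There are $\epsilon,\eta>0$, $b<\beta$ and a probability density $\varphi$ on $[\eta,b]$, with nonincreasing quantile function $\tilde h$, such that

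$$\bar\varphi(s+\eta)+d_{\tilde h}(s)\le m-\epsilon\quad(s\ge0),\qquad\text{where }\ \bar\varphi(s)=\sup_{u\le s}\varphi(u). \tag{9}$$

(ii) Suppose $m<m^*$. There is $\epsilon_0>0$ such that every $h\in\mathcal H$ has an $s\in(0,\beta]$ with $C_h(s)\ge ms+\epsilon_0$.

*Proof:* (i) Choose $m_0=m-3\epsilon>m^*$ and $h$ with $C_h(s)\le m_0s$ for all $s$. Since $d_h$ is nonincreasing and right-continuous, $d_h\le m_0$. Take $\eta$ so small that $s_0=m\eta/\epsilon$ satisfies $s_0<\beta$ and $ms_0\le\epsilon$.

The function $m_0+\epsilon-d_h(u-\eta)$ takes values in $[\epsilon,m]$. By (6), for $s\ge\eta$,

$$\int_\eta^s\big(m_0+\epsilon-d_h(u-\eta)\big)du\ge|\{h\le s\}|+\epsilon(s-s_0).$$

The integral therefore reaches one at some $b<\beta$. Let $\varphi$ be the integrand restricted to $[\eta,b]$.

The same inequality gives $|\{\tilde h\le s\}|\ge|\{h\le s\}|$ for $s\ge s_0$, so $\tilde h\le\max(h,s_0)$ almost everywhere. Hence

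$$d_{\tilde h}(s)\le d_h(s)+|\{\tilde h\le s_0\}|\le d_h(s)+\epsilon.$$

Adding $\bar\varphi(s+\eta)\le m_0+\epsilon-d_h(s)$ proves (9).

(ii) Each $C_h$ is constant on $[\beta,\infty)$. If the claim fails, there are thus $h_n$ with $C_{h_n}(s)\le ms+1/n$ for all $s>0$. By Helly's selection theorem, a subsequence converges pointwise to some $h\in\mathcal H$. For $s'>s$, Fatou's lemma gives $C_h(s)\le\liminf C_{h_n}(s')\le ms'$. This implies $m^*\le m$, a contradiction. ∎

## IV. THE THRESHOLD FOR EXACT SUPPORT RECOVERY

### A. Recovery via CAMP

**Theorem 1.** Assume (2), (A1)–(A3) and $m>m^*$. Let $A$ have columns $N^{h_j-\beta}g_j$, where the $g_j\sim\mathcal N(0,I/M)$ and the $h_j\sim\varphi$ are independent, with $\varphi$ from Lemma 4. Then whp every column has norm at most one and Algorithm 1 outputs $\Omega$.

*Proof:* After division by $\sigma$, $a_j=N^{h_j}g_j$. For $j\in\Omega$ put $\xi_j=N^{h_j}x_j^*$. Let $G$ have columns $g_j$, and let $D=\operatorname{diag}(N^{h_j})_{j\in\Omega}$.

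*Step 1: typical events.* Since $M/L\to\infty$, standard Gaussian bounds give, whp,

$$\max_{j\le N}\big|\|g_j\|-1\big|=o(1),\qquad\|G_\Omega\|=O(1),\qquad\|w\|+\|e\|=O(\sqrt K).$$

As $b<\beta$, the column constraint holds.

Any nonzero Gaussian variable $z$ satisfies $\mathbb P(|z|\le u)=O(u/\sqrt{\mathbb Ez^2})$. With (A1) and a union bound, this gives whp

$$|\xi_j|=N^{h_j+o(1)}\quad\text{uniformly over }j\in\Omega. \tag{10}$$

Next, whp, for all $1\le u\le N^\beta$,

$$\sum_{j\in\Omega:\,|\xi_j|\le u}\xi_j^2\le\frac{Ku^2}{2L}\Big(\bar\varphi(\log_Nu+\eta/2)+o(1)\Big). \tag{11}$$

To see this, condition on an $x^*$ satisfying (10). The variables $u^{-2}\xi_j^2\mathbf 1\{|\xi_j|\le u\}$ are independent and lie in $[0,1]$. Integration over $h_j$ bounds their means by $\bar\varphi(\log_Nu+o(1))/(2L)$. For fixed $\zeta\in(0,1)$, Bernstein's inequality bounds the probability that their sum exceeds its mean by $\zeta K/L$ by $e^{-c\zeta^2K/L}$. Take a union bound over $O(L/\zeta)$ powers of $1+\zeta$, use $K\ge L^2$, and let $\zeta\to0$ slowly.

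Finally, put $\theta_k=\theta_k(D\Lambda_\Omega^{1/2})$. Lemma 3 with $X=N^{-s}D$, together with convergence of the empirical law of the heights, gives

$$\frac1K\sum_k(\theta_k-s)_+\to\int_0^1(\tilde h-\gamma-s)_+$$

in probability. Both sides are 1-Lipschitz and vanish for $s\ge\beta$, so the convergence is uniform in $s\ge0$. Subtracting the values at $s$ and $s+\eta/4$ yields

$$|\{k:\theta_k\ge s+\eta/4\}|\le K\big(d_{\tilde h}(s)+o(1)\big)\qquad(s\ge0). \tag{12}$$

*Step 2: concentration for all selected sets.* For $S\subsetneq\Omega$ write

$$\Theta=\|\xi_U\|,\qquad v=G_U\xi_U,\qquad f=\operatorname{tr}F/M.$$

We claim that whp, uniformly over $S$, over $J\subset U$, and over powers of two $\rho\in[\Theta/M^2,2N^\beta]$,

$$\langle G_J\xi_J,Fv\rangle=f\|\xi_J\|^2+o(\Theta^2). \tag{13}$$

Condition on everything except $G$. For fixed disjoint $S$ and $U$, the matrix $0\preceq F\preceq I$ and the Gaussian vectors $G_J\xi_J$ and $G_{U\setminus J}\xi_{U\setminus J}$ are independent. By Bernstein's inequality, an error larger than $\zeta\Theta^2$ has probability $O(e^{-c\zeta^2M})$. It suffices to reduce (13) to $e^{o(K)}$ cases.

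Let $\kappa\to0$ sufficiently slowly. Call $j$ *small* if $N^{h_j}<\Theta N^{-\kappa}$, and *large* if $N^{h_j}>\Theta N^\kappa$. By (10), all large indices lie in $S$.

Deleting the small indices from $S,U,J$ changes each of $B_S/\rho$, $\xi_U/\Theta$ and $\xi_J/\Theta$ by $o(1)$ in norm. The map $X\mapsto(I+XX^T)^{-1}$ is 1-Lipschitz in operator norm, by the resolvent identity and the bound $\|(I+XX^T)^{-1}X\|\le1/2$. The deletion therefore changes both sides of (13) by $o(\Theta^2)$.

Since $\varphi$ is bounded, whp every interval of length $2\kappa$ contains $o(K)$ heights. After deletion, the sets are determined by two positions in the sorted list of heights and by an assignment of the $o(K)$ indices between them to $S$, $J$ or $U\setminus J$. There are $O(L)$ values of $\rho$. This proves (13).

*Step 3: the available dimensions.* Let $s=\log_N\Theta$, so that $s\ge\eta-o(1)$, and suppose $\rho\ge\Theta/M^2$. Each singular value of $B_S$ is at most $\|G_\Omega\|$ times the corresponding one of $D\Lambda_\Omega^{1/2}$. By (12), all but $K(d_{\tilde h}(s-\eta/2)+o(1))$ of them are $O(N^{s-\eta/4})=o(\rho)$. Hence (9) gives

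$$mf\ge m-d_{\tilde h}(s-\eta/2)-o(1)\ge\bar\varphi(s+\eta/2)+\epsilon-o(1). \tag{14}$$

In particular, $f$ is bounded away from zero. Use (13) with $J=U$, along with $F^2\preceq F$ and $\|v\|=O(\Theta)$. For a constant $c>0$,

$$c\,\Theta\le\|Fv\|\le\sqrt{f+o(1)}\,\Theta. \tag{15}$$

*Step 4: the noise parameter.* As in [1], consider the restricted run in which only indices of $\Omega$ may be selected. We show that $\rho\ge\Theta/M^2$ throughout.

This holds initially, because $\Theta\le N^{b+o(1)}$. A selection only lowers $\Theta$. If $\rho$ is about to be halved, then $\|r\|<M\rho$. By (4) and (15), $c\Theta\le M\rho+O(\rho\sqrt K)$, so $\rho/2\ge\Theta/M^2$ for large $N$.

In particular $\rho>1$, so at every selection $\rho\le\|r\|/M$. Then (4) gives $\|r-Fv\|=o(\|r\|)$, and hence

$$\|r-Fv\|=o(\Theta). \tag{16}$$

*Step 5: the selection.* Fix a small $\zeta>0$. Let $u$ be the largest number such that $J=\{j\in U:|\xi_j|\ge u\}$ has $\|\xi_J\|^2\ge\zeta\Theta^2$. Then $1\le u\le\Theta$. By maximality and (11),

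$$(1-\zeta)\Theta^2\le\frac{Ku^2}{2L}\big(\bar\varphi(s+\eta/2)+o(1)\big).$$

By (13), (16) and $\|\xi_J\|^2\ge u\|\xi_J\|_1$,

$$\max_{j\in U}|\langle g_j,r\rangle|\ge\frac{\langle G_J\xi_J,r\rangle}{\|\xi_J\|_1}\ge(f-o(1))u.$$

Combine these bounds with (14)–(16) and $\bar\varphi\le m$. For small enough $\zeta$,

$$\max_{j\in U}\frac{\langle g_j,r\rangle^2}{\|r\|^2}\ge(1-\zeta-o(1))\Big(1+\frac\epsilon m\Big)\frac{2L}M\ge\Big(1+\frac\epsilon{2m}\Big)\frac{2L}M.$$

The restricted run is independent of $g_j$ for $j\notin\Omega$. For such $j$, each ratio $\langle g_j,r\rangle/\|r\|$ is $\mathcal N(0,1/M)$. The probability that one of these at most $NK$ ratios has square above $(1+\epsilon/(3m))2L/M$ is at most $2KN^{-\epsilon/(3m)}\to0$.

Since all $\|g_j\|=1+o(1)$, Algorithm 1 whp coincides with the restricted run, which outputs $\Omega$. ∎

If unit-norm columns are required, one extra row can supply the missing norm. The decoder discards that row.

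### B. Failure of Every Matrix and Decoder

An arbitrary matrix may have strongly dependent columns, and might use them to confine the uncertainty of the coefficients to a few directions. The next lemma controls this. It says that Hadamard's determinant inequality is nearly tight for a random set of columns, after a change of metric that takes only $O(K\ln K)=o(KL)$ nats to describe.

**Lemma 5.** Assume (2) and fix $\epsilon>0$. Let $b_1,\dots,b_N\in\mathbb R^M$ have norms at most $N^\beta$, and put $\Sigma=I+\sum_{j\in\Omega}b_jb_j^T$. There is a deterministic family of $K^{O(K)}$ matrices $\Gamma\succeq I$ such that whp one of them satisfies

$$\operatorname{ld}\Gamma+\sum_{j\in\Omega}\tfrac12\log_N(1+b_j^T\Gamma^{-1}b_j)\le\operatorname{ld}\Sigma+\epsilon K. \tag{17}$$

The implied constant depends only on $\epsilon,\beta,m$.

*Proof:* Write $X\lesssim Y$ for $X\preceq K^{O(1)}Y$. This implies $\operatorname{ld}X\le\operatorname{ld}Y+o(K)$. For an index set $P$ of size $K^{O(1)}$ and $X\succeq I$, define

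$$\Phi_P(X)=I+\sum_{j\in P}\frac{b_jb_j^T}{1+b_j^TX^{-1}b_j}.$$

We use three properties of this map.

First, each summand is at most $X$, so $\Phi_P(X)\lesssim X$. Comparing weights also shows that $X\lesssim Y$ implies $\Phi_P(X)\lesssim\Phi_P(Y)$.

Second, there is a family $\mathcal G_P$ of size $K^{O(K)}$ such that every $X\succeq I$ has a $\Gamma\in\mathcal G_P$ with

$$I\preceq\Gamma\preceq\Phi_P(X)\lesssim\Gamma. \tag{18}$$

Indeed, round each weight down to a power of two, of which $O(L)$ can occur, and write the rounded summands as $\hat b_j\hat b_j^T$. Among the $\hat b_j$ choose a basis $W$ of their span with maximal volume. By Cramer's rule every $\hat b_j$ has coordinates of modulus at most one in this basis. Hence $\hat b_j\hat b_j^T\preceq M\sum_{i\in W}\hat b_i\hat b_i^T$. Take $\Gamma=I+\sum_{i\in W}\hat b_i\hat b_i^T$. There are at most $(1+O(L|P|))^M=K^{O(K)}$ such matrices.

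Third, every $j\in P$ satisfies

$$b_j^T\Phi_P(X)^{-1}b_j\le1+b_j^TX^{-1}b_j. \tag{19}$$

If $P$ comes from Lemma 2, then for every $X\succeq I$, (19) fails for at most $\delta N$ indices.

Fix an integer $n>3\beta/\epsilon$ and let $P_0=\emptyset$. For $0\le u<n$, obtain $P_{u+1}$ from Lemma 2 with $\delta=K^{-c_u}$. The constant $c_u$ is chosen so large that

$$|\mathcal G_{P_u}|\,2^K\delta^{K/n}\to0. \tag{20}$$

Our family is the union of $\mathcal G_{P_0},\dots,\mathcal G_{P_n}$.

As $K^2/N\to0$, we may generate $\Omega$ by independent uniform indices $j_1,\dots,j_K$. For fixed $u$ and $\Gamma\in\mathcal G_{P_u}$, let

$$X_k=\Gamma+\sum_{i<k}b_{j_i}b_{j_i}^T.$$

Call $k$ *bad* if (19) fails for $j=j_k$, $P=P_{u+1}$ and $X=X_k$. Given the earlier indices, this has probability at most $\delta$. By (20), whp there are at most $K/n$ bad indices, simultaneously for all $u$ and $\Gamma$.

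Let $\Gamma_u\in\mathcal G_{P_u}$ approximate $\Phi_{P_u}(\Sigma)$ as in (18). Then $\Gamma_u\lesssim\Sigma$, so $0\le\operatorname{ld}\Gamma_u\le\beta K+o(K)$. Some $u<n$ therefore has

$$\operatorname{ld}\Gamma_{u+1}\le\operatorname{ld}\Gamma_u+\beta K/n+o(K). \tag{21}$$

Form the $X_k$ with $\Gamma=\Gamma_u$. Since $X_k\lesssim\Sigma$, we have $\Phi_{P_{u+1}}(X_k)\lesssim\Gamma_{u+1}$. Thus, whenever $k$ is not bad,

$$1+b_{j_k}^T\Gamma_{u+1}^{-1}b_{j_k}\le K^{O(1)}\big(1+b_{j_k}^TX_k^{-1}b_{j_k}\big)=K^{O(1)}\frac{\det X_{k+1}}{\det X_k}.$$

For bad $k$, the left side is at most $1+N^{2\beta}$ and the determinant ratio is at least one. Multiplying over $k$ gives

$$\sum_k\tfrac12\log_N(1+b_{j_k}^T\Gamma_{u+1}^{-1}b_{j_k})\le\operatorname{ld}\Sigma-\operatorname{ld}\Gamma_u+\beta K/n+o(K).$$

Adding (21) proves (17) with $\Gamma=\Gamma_{u+1}$. ∎

**Theorem 2.** Assume (2), (A1)–(A3) and $m<m^*$. Let $A$ be any sequence of matrices with columns of norm at most one, independent of $\Lambda$ in case (b). Then for every decoder, the probability of outputting $\Omega$ tends to zero.

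*Proof:* By conditioning, we may take $A$ and the decoder to be deterministic. Let $\epsilon=\epsilon_0/(m+5)$, with $\epsilon_0$ from Lemma 4. Given $\Omega$ and $\Lambda$, the observation is Gaussian with covariance $V_\Omega=I+A_\Omega\Lambda_\Omega A_\Omega^T$.

*Step 1: each support occupies a large volume.* Put $\theta_k=\theta_k(A_\Omega)$. By Lemma 3, whp

$$\operatorname{ld}V_\Omega=\sum_k(\theta_k-\gamma_k)_++o(K).$$

The $\theta_k$ are nonincreasing and the $\gamma_k$ are nondecreasing. Let $n$ count the indices with $\theta_k>\gamma_k$, and set $\nu=\max(\gamma_n,\theta_{n+1})\in[0,\beta]$, with the conventions $\gamma_0=\theta_{K+1}=0$. Then $\nu$ lies between $\theta_k$ and $\gamma_k$ for every $k$, so

$$(\theta_k-\gamma_k)_+=(\theta_k-\nu)_++(\nu-\gamma_k)_+.$$

Round $\nu$ up to a multiple of $\epsilon$. This gives

$$\operatorname{ld}V_\Omega\ge\operatorname{ld}(I+N^{-2\nu}A_\Omega A_\Omega^T)+\sum_k(\nu-\gamma_k)_+-\epsilon K-o(K). \tag{22}$$

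Apply Lemma 5 to $b_j=N^{-\nu}a_j$ for each of the finitely many possible $\nu$, and let $\mathcal G$ be the union of the families. Whp there is $\Gamma\in\mathcal G$ satisfying (17) for the realized $\nu$. Define the *effective heights*

$$h_j=\big(\log_N\|\Gamma^{-1/2}a_j\|\big)_+\in[0,\beta],$$

and let $h_{(1)}\ge\dots\ge h_{(K)}$ be those of the active atoms. Insert (17) in (22), and use $(h_{(k)}-\nu)_++(\nu-\gamma_k)_+\ge(h_{(k)}-\gamma_k)_+$. We obtain

$$\operatorname{ld}V_\Omega\ge\operatorname{ld}\Gamma+\sum_k(h_{(k)}-\gamma_k)_+-3\epsilon K. \tag{23}$$

*Step 2: an enclosing ellipsoid.* Apply Lemma 4(ii) to the step function $h$ with values $h_{(k)}$. Round the resulting $s$ up to a multiple of $\epsilon$. As $C_h$ is nondecreasing,

$$C_h(s)\ge ms+5\epsilon. \tag{24}$$

Let

$$\Omega'=\{j\in\Omega:h_j>s\},\qquad Q=N^{2s}\Gamma+A_{\Omega'}\Lambda_{\Omega'}A_{\Omega'}^T.$$

Pad $N^{-s}\Gamma^{-1/2}A_{\Omega'}$ with zero columns on $\Omega\setminus\Omega'$. Its $k$th singular value is at most $\sqrt K N^{h_{(k)}-s}$. The uniform bound (8) gives

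$$\operatorname{ld}Q\le\operatorname{ld}\Gamma+Ms+\sum_k(h_{(k)}-s-\gamma_k)_++o(K).$$

Subtract (23) and use (6) and (24). Since $\gamma$ is monotone, replacing the sum by $K$ times the integral costs $O(1)$. Thus

$$\operatorname{ld}Q-\operatorname{ld}V_\Omega\le Ms-\sum_k\min\{s,(h_{(k)}-\gamma_k)_+\}+3\epsilon K+o(K)\le|\Omega\setminus\Omega'|-\epsilon K. \tag{25}$$

Moreover,

$$y-A_{\Omega'}\mu_{\Omega'}=B_{\Omega'}w+A_{\Omega\setminus\Omega'}x^*_{\Omega\setminus\Omega'}+e.$$

We have $Q\succeq B_{\Omega'}B_{\Omega'}^T$, $Q\succeq I$, and $\|Q^{-1/2}a_j\|\le1$ for $j\in\Omega\setminus\Omega'$. Hence, for a deterministic $R=N^{o(1)}$, whp

$$\|Q^{-1/2}(y-A_{\Omega'}\mu_{\Omega'})\|\le\|w\|+\|x^*\|_1+\|e\|\le R. \tag{26}$$

*Step 3: packing.* Condition on $\Lambda$. To each support for which the construction above yields (25), assign one such label $(\Gamma,s,\Omega')$. Whp the true support has a label and (26) holds.

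Fix a label with $|\Omega'|=K-k$. The ellipsoid (26) depends only on the label, and its volume is at most $(2R)^M(\det Q)^{1/2}$. By (25), for every support with this label, the density of $y$ is at most $N^{k-\epsilon K}(\det Q)^{-1/2}$.

The decoding regions are disjoint. Summed over the supports with this label, the conditional probability of correct decoding together with (26) is therefore at most $(2R)^MN^{k-\epsilon K}$.

There are at most $K^{O(K)}N^{K-k}$ labels with $|\Omega'|=K-k$. The success probability is consequently at most

$$o(1)+\binom NK^{-1}\sum_{k=0}^KK^{O(K)}(2R)^MN^{K-\epsilon K}=o(1)+N^{-\epsilon K+o(K)},$$

which tends to zero. ∎

### C. Low-Rank and Isotropic Priors

**Theorem 3.**

(i) Let $0\le\alpha\le1$, with $\gamma(t)=0$ for $t\le\alpha$ and $\gamma(t)=\beta$ for $t>\alpha$. Then $m^*$ is the unique solution $m>\alpha$ of

$$\ln\frac m{m-\alpha}+\frac{1-\alpha}{m-\alpha}=\beta. \tag{27}$$

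(ii) Let the profile be the constant $\min(\gamma,\beta)$, where $\gamma\ge0$. Put

$$T(u)=\sum_{n\ge0}\frac{(-1)^n(u-n\gamma)_+^{n+1}}{(n+1)!}.$$

Let $u_0$ be the first positive zero of $T'$, or $\infty$ if there is none. Then

$$m^*=1/T(\min\{\beta,u_0\}). \tag{28}$$

If $\gamma\le1/e$, then $m^*>1$ for every $\beta$. If $\gamma>1/e$, then $m^*<1$ for all sufficiently large $\beta$.

*Proof:* (i) Put $H(s)=|\{h\le s\}|$, so that $d_h=\min\{\alpha,1-H\}$. Suppose $C_h(s)\le ms$ for all $s$. Then $Y(s)=\int_0^s(m-d_h)$ satisfies $Y\ge H$. Hence $Y(\beta)\ge1$ and $Y'\le m-\min\{\alpha,1-Y\}$ almost everywhere.

By comparison, the solution of

$$Z'=m-\min\{\alpha,1-Z\},\qquad Z(0)=0,$$

reaches one by time $\beta$. This requires $m>\alpha$, and the hitting time is the left side of (27). Conversely, if that time is at most $\beta$, the choice $H=\min(Z,1)$ gives $C_h(s)\le ms$ for all $s$.

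(ii) The function $p=T'$ satisfies $p(u)=1-T(u-\gamma)$ on $[0,\infty)$. Put $b=\min\{\beta,u_0\}$ and $m=1/T(b)$. Give the heights the density $mp(b-s)$ on $[0,b]$. Then $d_h(s)=mT(b-s-\gamma)$, so $C_h(s)=m\min(s,b)$. This shows $m^*\le1/T(b)$.

For the reverse inequality, note that $p$ is nonnegative and nonincreasing on $[0,b]$, with $p(0)=1$. Let $s\in(0,b]$ be random with $\mathbb P(s\ge u)=p(u)$ for $0\le u\le b$. Then $\mathbb Es=T(b)$, and for every $h\in\mathcal H$,

$$\mathbb E\,C_h(s)=\int_0^1\Big[p(h(t))\mathbf 1\{h(t)\le b\}+T\big(\min\{b,h(t)-\gamma\}\big)\Big]dt.$$

The integrand equals one when $h(t)\le b$. Otherwise $b=u_0$, and it is at least $T(u_0-\gamma)=1$. Thus $\sup_sC_h(s)/s\ge1/T(b)$, proving (28).

The value $1/e$ is the classical oscillation threshold of the equation $p'(u)=-p(u-\gamma)$ [19]. We recall the argument. For $\gamma=0$ we have $p(u)=e^{-u}$. For $0<\gamma\le1/e$, the function $q(u)=e^{eu}p(u)$ is increasing on $[0,\gamma]$. Afterwards $q'(u)=eq(u)-e^{e\gamma}q(u-\gamma)$, which is positive as long as $q$ has been increasing. So $p>0$ everywhere, and $T(u)=1-p(u+\gamma)<1$.

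Now let $\gamma>1/e$ and suppose $p>0$ everywhere. Its Laplace transform is $1/(z+e^{-\gamma z})$, which has no real singularity. By Landau's theorem [20, Ch. II], a finite abscissa of convergence of the transform of a nonnegative function is a singularity. The transform therefore converges for all real $z$. But it tends to zero as $z\to-\infty$, which is impossible for positive $p$. Hence $u_0<\infty$ and $T(u_0)>T(u_0-\gamma)=1$. ∎

Part (i) covers $\Lambda=ZZ^T/n$, where $Z$ is a standard Gaussian $N\times n$ matrix and $n/K\to\alpha\in(0,1)$. Then $m^*\to\alpha$ as $\beta\to\infty$, so the rank of the prior takes the place of the sparsity.

Part (ii) covers $\Lambda=N^{-2\gamma}I$ with $|\mu_j|=1$. It gives $m^*=1/(1-e^{-\beta})$ for $\gamma=0$, and $m^*=1/(\gamma+\frac12)$ for $\gamma\ge1$ and $\beta\ge\gamma+1$.

Finally, compare with an i.i.d. Gaussian matrix whose columns have norm of order one. By the Marchenko–Pastur law, whp $\theta_k(A_\Omega/\sigma)=\beta+o(1)$ for all but $o(K)$ indices $k\le\min(M,K)$. Lemma 3 and Step 3 of Theorem 2, with the single label $(I,\beta,\emptyset)$, show that every decoder fails unless

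$$m\beta\ge1+\int_0^{\min(m,1)}(\beta-\gamma(t))\,dt.$$

For $\Lambda=I$ this requires $m-1\ge1/\beta$, whereas $m^*-1=1/(e^\beta-1)$. For $\Lambda=N^{-2\gamma}I$ it rules out $m<1$ unless $\gamma>1$. For $\Lambda=I$, and for $1/e<\gamma\le1$ with large $\beta$, Algorithm 1 on the scaled matrix thus needs fewer measurements than exhaustive search on an i.i.d. Gaussian one.

## V. CONCLUSION

In regime (2), for Gaussian priors satisfying (A1)–(A3), the least number of measurements for exact support recovery is $(m^*+o(1))K$. The prior enters only through its spectral profile, and annealed CAMP attains the limit. The result is asymptotic and does not analyze CAMP with a fixed noise parameter. It leaves open sparsity of polynomial order in $N$, and sensing matrices adapted to the eigenvectors of an ill-conditioned covariance.

## REFERENCES

[1] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

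[2] A. Adler, "Covariance-assisted matching pursuit," *IEEE Signal Process. Lett.*, vol. 23, no. 1, 2016.

[3] J. Wang, G. Li, L. Rencker, W. Wang, and Y. Gu, "A RIP-based performance guarantee of covariance-assisted matching pursuit," *IEEE Signal Process. Lett.*, vol. 25, 2018.

[4] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 65, no. 6, 2017.

[5] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[6] Y. Jin, Y.-H. Kim, and B. D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Trans. Inf. Theory*, vol. 57, no. 12, 2011.

[7] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

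[8] S. Aeron, V. Saligrama, and M. Zhao, "Information theoretic bounds for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[9] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[10] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[11] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[12] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, vol. 60, no. 11, 2012.

[13] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

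[14] M. K. Varanasi and T. Guess, "Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel," in *Proc. Asilomar Conf.*, 1997.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, no. 4, 2002.

[16] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[17] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[18] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[19] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

[20] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941.
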